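# Efficient Inference for a Constant Quantile Effect without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact asymptotic limits of inference on a location shift among the treated, in observational studies where the outcome may have no moments and the propensity score may approach or equal one. Under regularity conditions, a regular $\sqrt n$-consistent estimator of the shift exists if and only if an explicit Markov chain on the outcome space is recurrent. In that case the classical information bound is attained, even when the inverse probability weights have infinite variance. Otherwise, every two-sided Wald test based on an asymptotically linear estimator has worst-case size tending to one. Valid inference at the $\sqrt n$ rate can nevertheless survive. The information splits into two one-sided bounds, each the value of a quadratic program over nonnegative functions of the outcome. We determine exactly when they are positive, and we construct doubly robust tests that attain them. The same theory gives the power envelope for testing no distributional effect against every local alternative.

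*Key words:* Quantile effects, information bound, positivity, tangent cone, recurrence.

## 1 Introduction

Heavy tailed outcomes and extreme treatment probabilities often occur together. Díaz (2017) describes a sales program in which the customers who spend the most are also the most likely to be treated. The efficiency bound for the effect on the mean may then be infinite. He therefore considers the hypothesis that treatment shifts the outcome distribution of the treated by a constant $\beta$, and tests for an effect with a targeted maximum likelihood estimator (TMLE) of the effect on the median. Under this hypothesis $\beta$ is the effect on every quantile, and also on the mean when the mean exists.

Two questions lie behind that analysis. When does a location shift permit $\sqrt n$-inference in spite of poor overlap? And what is the best procedure, given that the median is one choice among many?

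The standard approach is to write a doubly robust estimating function for each transformation $\psi(Y)$ of the outcome and to optimize over $\psi$. Without positivity, this can give the wrong answer. Some treated units have no comparable controls in the sample, and their counterfactual outcomes can be altered without changing the data detectably. If $\psi$ is nonnegative and vanishes at the outcomes of those units, such alterations can move the mean of $\psi(Y_0)$ in only one direction. These transformations support one-sided inference. We prove that, together with their limits, they are the only ones that do.

This has three consequences.

1. There are two information bounds, $I_+$ for detecting a larger shift and $I_-$ for a smaller one. Both are positive if the treatment odds have a finite conditional mean given the *outcome*, however heavy their marginal tail.
2. The two bounds equal a positive classical bound, and a regular estimator exists, exactly when a certain Markov chain is recurrent.
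3. Both bounds are attained by tests that need no density estimate. With a known propensity score, their asymptotic level holds uniformly over the whole null hypothesis.

Section 2 reviews earlier work. Section 3 introduces the problem and states the bounds and the recurrence criterion. Section 4 presents the tests and an efficient estimator. Section 5 works out two examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

Athey et al. (2023) derive the efficiency bound for a constant quantile effect in completely randomized experiments, and give adaptive estimators in the tradition of Stone (1975). Li et al. (2024) treat covariate-adaptive randomization. Positivity holds by design in both. Under confounding, Firpo (2007) and Díaz (2017) give efficient estimators at a single quantile, and Zenati and Gretton (2026) give efficient tests for distributional effects at finitely many locations. The estimating functions we use come from Robins et al. (1994), whose theory assumes that observation probabilities are bounded away from zero.

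Work on weak overlap has mostly concerned a single unrestricted functional, for which the $\sqrt n$ rate can be lost (Khan and Tamer, 2010). Ma and Wang (2020) and Dorn (2025) develop inference for means at slower rates. Avella-Medina et al. (2025) obtain slower rates and infinitely divisible limits for quantiles. Trimming (Crump et al., 2009) changes the population, and a location shift in the original population need not hold in the trimmed one. Susmann et al. (2025) keep the population and apply the worst-case bounds of Manski (1990) to the trimmed units. Our tests use that device. What we add is a choice of outcome transformation for which it costs nothing to first order, and a proof that no valid test does better.

Power bounds for a given convex tangent cone are classical (van der Vaart, 1998, Section 25.6; see also Chen and Santos, 2018). The difficulty here is to find the cone. Recurrence entered decision theory through admissibility, in Brown (1971) and Eaton (1992). Our chain is of Eaton's type, and we use his variational criterion. To our knowledge, its connection with positivity and regular estimation is new.

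## 3 Notation and Estimation Problem

We observe $n$ independent copies of $Z=(X,T,Y)$, with empirical distribution $\mathbb P_n$. Here $X$ is a covariate vector, $T$ is a binary treatment, and $Y=Y_T$ for potential outcomes $Y_0,Y_1$. We assume $T\perp Y_0\mid X$ and $\pi=\Pr(T=1)\in(0,1)$. The propensity score and the treatment odds are
$$e(x)=\Pr(T=1\mid X=x),\qquad w(x)=\frac{e(x)}{1-e(x)}\in[0,\infty].$$
We set $0\cdot\infty=0$. Let $G_0(\cdot\mid x)$ be the law of $Y_0$ given $X=x$, and let $G_1(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $T=1$.

The model $\mathcal M_b$ consists of all distributions of $Z$ that can arise when
$$Y_1-b\ \text{ and }\ Y_0\ \text{ have the same law given }T=1 .$$
Let the true distribution be $P\in\mathcal M_\beta$, and fix a full-data law that generates it. Replacing $Y$ by $Y-\beta T$, we take $\beta=0$ throughout the analysis. Let $F$ be the common law of $Y_0$ and $Y_1$ among the treated.

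We write $Pg=\int g\,dP$. The inner product and norm of $L_2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $L_2^0$ is its mean-zero subspace. We fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence $Q_n$ *has score* $s\in L_2^0$ if
$$\int\Big\{\sqrt n\big(\sqrt{dQ_n}-\sqrt{dP}\big)-\tfrac12 s\sqrt{dP}\Big\}^2\to0 .$$

For bounded $\psi$, define $h_\psi(x)=\int\psi(y)\,G_0(dy\mid x)$ and
$$D_\psi(Z)=W\{\psi(Y)-h_\psi(X)\},\qquad W=(1-T)w(X)-T .$$
Then $PD_\psi=0$ and
$$\|D_\psi\|^2=\mathcal E(\psi)+P[T(\psi-h_\psi)^2],\qquad \mathcal E(\psi)=E\big[(1-T)w^2\operatorname{Var}\{\psi(Y_0)\mid X\}\big].$$
For $\psi=1_{(-\infty,\theta]}$, the function $D_\psi$ is proportional to the influence function of the quantile effect in Díaz (2017).

Overlap will enter through the mean odds at a given outcome,
$$m(y)=E\{w(X)\mid Y_0=y,\ T=1\}\in(0,\infty].$$
Let $\mathcal C$ be the set of bounded $\psi\ge0$ with $\int\psi\,m\,dF<\infty$. Taking closures in $L_2^0$, define
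$$\mathcal K=\overline{\{D_\psi:\psi\in\mathcal C\}},\qquad \mathcal L=\overline{\{D_\psi:\psi\text{ bounded},\ \mathcal E(\psi)<\infty\}} .$$
The classical calculation optimizes over the linear space $\mathcal L$. The set $\mathcal K\subset\mathcal L$ is in general only a convex cone.

We use the following conditions, in which $C\ge1$ is a constant.

- **(i)** $F\ll G_1(\cdot\mid x)$ for all $x$ in some set of positive probability among the treated.
- **(ii)** $G_0(\cdot\mid x)\le C\,G_1(\cdot\mid x)$ whenever $0<w(x)<1/C$.
- **(iii)** There is a nonnegative $r\in L_1(F)$ such that, for $F$-almost every $y$ and all $\lambda>0$,
$$\min\{E_y(w\wedge\lambda),\ E_y(w-\lambda)_+\}\le C\lambda\Pr\nolimits_y(w>\lambda)+r(y).$$
The subscript denotes conditioning on $Y_0=y$ and $T=1$.
- **(iv)** $G_1(\cdot\mid x)$ has an absolutely continuous density $g_1$, and $\ell=-T\,\partial_y\log g_1(Y\mid X)$ is in $L_2(P)$.

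Condition (i) holds if conditional densities are positive. Condition (ii) concerns only units that are rarely treated. It holds if $e$ is bounded away from zero, and also if the shift holds given $X$. Condition (iv) is finite Fisher information. It implies that $F$ has an absolutely continuous density $f$.

Condition (iii) restricts the shape of the conditional law of the odds, and allows the odds to be arbitrarily large. It holds if $E(w1_{\{w<\infty\}}\mid T=1)<\infty$, with $r=E_y(w1_{\{w<\infty\}})$. It also holds if, given $y$, the odds are a $y$-dependent multiple of a fixed variable that is bounded or has a regularly varying tail of index other than one (by Karamata's theorem). Section 5 verifies it in a model with heavy tailed outcomes and weights.

### 3.1 One-sided Information Bounds

Let $\mathcal K^\circ=\{s\in L_2^0:\langle s,D\rangle\le0\text{ for all }D\in\mathcal K\}$. The following theorem is the basis of all our bounds.

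**Theorem 1 (Tangent Cone).** *Assume (i)–(iii). A function $s\in L_2^0$ is the score of a sequence in $\mathcal M_0$ if and only if $s\in\mathcal K^\circ$. The sequence can be chosen with treatment odds between $3w/5$ and $5w/3$.*

The least favorable distributions below therefore have essentially the same overlap as $P$.

Call a sequence of tests of $\mathcal M_0$ *locally valid* if its rejection probability has limit superior at most $\alpha$ along every sequence in $\mathcal M_0$ that has a score. Any test with uniform asymptotic level $\alpha$ near $P$ is locally valid. Let $\Pi$ denote projection on $\mathcal K$.

**Theorem 2 (Power Envelope).** *Assume (i)–(iii). Against any sequence of alternatives with score $\sigma$, the largest limiting power of a locally valid test is $\Phi(\|\Pi\sigma\|-z_\alpha)$.*

*If (iv) also holds and the treated outcomes are shifted by $\pm\delta/\sqrt n$ with $\delta>0$, this power is $\Phi(\delta\sqrt{I_\pm}-z_\alpha)$, where*
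$$I_\pm=\sup_{\psi\in\mathcal C}\Big\{\pm2\pi\int\psi f'\,dy-\|D_\psi\|^2\Big\}.\tag{1}$$
*Moreover, $I_\pm>0$ if and only if $F\{m<\infty,\ \pm f'>0\}>0$. In particular, both bounds are positive if $m<\infty$ almost everywhere.*

We write $D_\pm=\Pi(\pm\ell)$, so that $I_\pm=\|D_\pm\|^2$. The classical information $I$ is the squared norm of the projection of $\ell$ on $\mathcal L$. In a randomized experiment without covariates, $I_+=I_-=I=\pi(1-\pi)\int f'^2/f$, which is the bound of Athey et al. (2023).

### 3.2 When the Classical Theory Is Correct

Suppose $m<\infty$ almost everywhere, and consider the following Markov chain on outcomes. From the state $y$, draw $x$ from the law of $X$ given $Y_0=y$ and $T=1$, reweighted by $w(x)/m(y)$. Then draw the next state from $G_0(\cdot\mid x)$. This chain is reversible with respect to $d\nu=\pi m\,dF$, and its Dirichlet form is $\mathcal E$.

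We say that *the chain is recurrent* if $m<\infty$ $F$-almost everywhere and, for each $B$ with $0<\nu(B)<\infty$, the chain started at $\nu$-almost any point of $B$ returns to $B$ with probability one.

A *Wald test* rejects when $|S_n|>z_{\alpha/2}$, where $S_n=\sqrt n\,\mathbb P_nD+o_P(1)$ for some $D\in L_2^0$ with $\|D\|=1$. A *local sequence* is a sequence $Q_n\in\mathcal M_{b_n}$ that has a score, where $b_n=\delta/\sqrt n$ and $\delta\in\mathbb R$. An estimator $\hat\beta$ is *regular* at $P$ if $\sqrt n(\hat\beta-b_n)$ has the same limit law along all local sequences.

**Theorem 3 (Recurrence Criterion).** *Under (i)–(iv), the following are equivalent:*

- *(a) the chain is recurrent;*
- *(b) $I_+=I_-=I>0$;*
- *(c) some Wald test is locally valid;*
- *(d) some estimator of $\beta$ is regular at $P$.*

*If they hold, then $\mathcal K=\mathcal L$ and the efficiency bound is $1/I$.*

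*If they fail, every Wald test rejects with probability tending to one along some sequence in $\mathcal M_0$ converging to $P$. Moreover, for every estimator and all $u,\epsilon>0$, there is a local sequence along which $\limsup\Pr(\sqrt n|\hat\beta-b_n|>u)\ge1/2-\epsilon$.*

When $e<1$, the measure $\nu$ is finite exactly when the inverse probability weights have finite variance. That familiar sufficient condition thus corresponds to *positive* recurrence. Theorem 3 shows that null recurrence is enough, and that nothing weaker is.

## 4 Targeted Tests and Estimator

Fix functions $\psi_1,\psi_2,\dots$ with values in $[0,1]$. Set aside two pilot samples, each of size $n_0$, with $n_0\to\infty$ and $n_0/n\to0$. Let $\mathbb P_N$ be the empirical distribution of the other $N=n-2n_0$ observations. Choose an integer $k$ with $k^8\le N$. For each sign, the test of $\mathcal M_0$ proceeds as follows.

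1. *Initialize.* From the first pilot sample, without using treated outcomes, obtain $[0,1]$-valued estimates $\hat e$ of $e$ and $\hat h_j$ of $h_j=h_{\psi_j}$. Put $\hat w=\hat e/(1-\hat e)$.

2. *Trim.* Let $\hat A=\{x:\hat w(x)\le\sqrt N/k^4\}$. For $j\le k$, set
$$\hat D_j=(1-T)\,1_{\hat A}\,\hat w\,\{\psi_j(Y)-\hat h_j\}-T\{\psi_j(Y)-1_{\hat A}\hat h_j\}.$$
Trimmed treated units stay in the analysis, with $\psi_j(Y_0)$ imputed as zero.

3. *Target.* In the second pilot sample, let $\hat V_{jl}$ be the average of $\hat D_j\hat D_l$. Let $\hat\gamma_j$ be the average of $T\{\psi_j(Y)-\psi_j(Y+\tau)\}/\tau$, with $\tau=n_0^{-1/4}$. Compute
$$\hat c\in\arg\max_{c\in[0,k]^k}\{\pm2c^\top\hat\gamma-c^\top\hat Vc\},\qquad \hat I_\pm=\max(\hat c^\top\hat V\hat c,\ k^{-2}),$$
and put $\hat D=\hat I_\pm^{-1/2}\sum_j\hat c_j\hat D_j$.

4. *Test.* Reject if $S_\pm>z_\alpha$, where
$$S_\pm=\frac{\sqrt N\,\mathbb P_N\hat D}{\max\{1,(\mathbb P_N\hat D^2)^{1/2}\}} .$$

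Applying these steps to the outcomes $Y-bT$ gives quantities $S_\pm(b)$ and $\hat I_\pm(b)$, and hence tests of $\mathcal M_b$. Because the coefficients are nonnegative, trimming can only make the tests conservative.

**Lemma 1 (One-sided Double Robustness).** *Let $Q\in\mathcal M_0$, with $e$ and $h_j$ computed under $Q$. Then*
$$Q\hat D_j=R_j-Q\{T(1-1_{\hat A})h_j\}\le R_j,\qquad R_j=Q\Big\{1_{\hat A}\,\frac{\hat e-e}{1-\hat e}\,(h_j-\hat h_j)\Big\}.$$

Write $R=\hat I_\pm^{-1/2}\sum_j\hat c_jR_j$ for the combined remainder.

To define an estimator, take $\psi_1=1_{(-\infty,y_0]}$. Let $\tilde\beta$ be $\inf\{b:\mathbb P_N\hat D_1(X,T,Y-bT)\le0\}$, rounded to a multiple of $n^{-1/2}$, and set to zero if it is infinite. Put
$$\hat\beta=\tilde\beta+S_+(\tilde\beta)\big/\{n\hat I_+(\tilde\beta)\}^{1/2}.$$

**Theorem 4 (Validity and Efficiency).** *Let $k=k_n\to\infty$.*

*(1) Along any sequence in $\mathcal M_0$ under which $\sqrt n\max(R,0)\to0$ in probability, $\limsup\Pr(S_\pm>z_\alpha)\le\alpha$. No other condition is needed. In particular, if $\hat e=e$, the asymptotic level holds uniformly over $\mathcal M_0$.*

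*(2) Assume (iv), that all $\psi_j\in\mathcal C$, and that the nonnegative combinations of the $D_{\psi_j}$ are dense in $\mathcal K$. Assume that under $P$, for each fixed $k$ and $j\le k$,*
$$\|\hat D_j-D_{\psi_j}\|=o_P(1),\qquad R_j=o_P(n^{-1/2}),\qquad P\{T(\hat w-w)_+h_j\}=o_P(1).\tag{2}$$
*If $I_\pm>0$ and $k_n$ grows slowly enough, then $\hat I_\pm\to I_\pm$ in probability and*
$$S_\pm=\sqrt n\,\mathbb P_nD_\pm/\sqrt{I_\pm}+o_P(1).$$
*The test is then locally valid and has limiting power $\Phi(\delta\sqrt{I_\pm}-z_\alpha)$ against the shift $\pm\delta/\sqrt n$.*

*(3) If in addition $\psi_1=1_{(-\infty,y_0]}$ and $f(y_0)>0$, then $\hat\beta-\beta=\mathbb P_nD_+/I_++o_P(n^{-1/2})$. Under (i)–(iii) and recurrence, $\hat\beta$ is regular and efficient.*

Under the conditions of parts (1) and (2), the set $\{b:\max(S_+(b),S_-(b))\le z_{\alpha/2}\}$ has asymptotic coverage at least $1-\alpha$. It excludes $\beta\mp\delta/\sqrt n$ with limiting probability at least $\Phi(\delta\sqrt{I_\pm}-z_{\alpha/2})$. The analyst need not know whether the chain is recurrent.

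### 4.1 Initial Estimators

A suitable sequence $\psi_j$ always exists, because $L_2(P)$ is separable. If overlap fails only in the tails of the outcome, so that $m$ is $F$-integrable on bounded intervals, the indicators of dyadic intervals will do. This follows from $\|D_\psi\|^2\le\int\psi^2(m+4)\,dF$.

The first two requirements in (2) are the usual consistency and product rate conditions. The third prevents excessive trimming. All three hold for the true nuisance functions.

If $e$ is known, only consistency remains to be checked, and it requires no smoothness. One may take any regression estimator $\hat h_j$ that is $L_2$-consistent among controls, and set it to zero where $w$ exceeds a slowly growing threshold. This works because $P(W^2h_j^2)<\infty$.

The permitted growth of $k_n$ in parts (2) and (3) depends on $P$ and on the initial estimators. Part (1) has no such restriction.

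## 5 Case Studies

### 5.1 Large Customers Are Almost Always Treated

Among the treated, let customer size $X$ have Pareto density $ax^{-a-1}$ on $[1,\infty)$, with $a>0$. Let $Y_0=X+\varepsilon$ and $Y_1=Y_0+\beta$, where $\varepsilon$ is standard normal and independent of $(X,T)$. Let $w(x)=x^\kappa$ with $\kappa>0$, which is a logistic model in $\log x$. The analyst assumes only the models $\mathcal M_b$.

**Lemma 2 (Pareto Model).** *Conditions (i)–(iv) hold, and $\nu((-\infty,y])<\infty$ for all $y$. The chain is recurrent if and only if $\kappa\le a+2$.*

The nonparametric bound for the effect on the mean is finite here exactly when $E(w\mid T=1)<\infty$. There are therefore three regimes.

| | $\kappa<a$ | $a\le\kappa\le a+2$ | $\kappa>a+2$ |
|---|---|---|---|
| Classical variance bound for the mean effect | finite | infinite | infinite |
| Classical variance bound for the median effect | finite | finite | finite |
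| Regular estimator of $\beta$ | yes | yes | no |
| Locally valid Wald test | yes | yes | no |
| Valid tests with $\sqrt n$-power in both directions | yes | yes | yes |

The middle column supports the argument of Díaz (2017): the location shift restores regular inference where the mean fails. The last column shows its limit. A finite variance bound for the median no longer justifies a two-sided Wald test, whether it is based on a TMLE or on any other asymptotically linear estimator. The tests of Section 4 remain valid and optimal there.

### 5.2 A Stratum with No Controls

Suppose there are two strata, with $G_0=G_1$. The first has probability $q$, propensity score $p\in(0,1)$, and standard normal outcomes $U$. In the second, everyone is treated, and the outcome density has finite Fisher information and is positive exactly on $(y_0,\infty)$.

Conditions (i)–(iv) hold, and $\mathcal C$ consists of the bounded $\psi\ge0$ that vanish above $y_0$. Formula (1) becomes
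$$I_+=qp(1-p)\Big[1-\inf_{\psi\in\mathcal C}\operatorname{Var}\{\psi(U)+U\}\Big]=qp(1-p)\{1-\Pr(U>y_0)\operatorname{Var}(U\mid U>y_0)\}.$$
The infimum is approached by truncating $\{E(U\mid U>y_0)-y\}1_{\{y\le y_0\}}$. By Theorem 2, $I_->0$ if and only if $y_0>0$. At $y_0=0$, one direction retains about 82% of the information in the first stratum, and the other retains none.

## 6 Concluding Remarks

For a location shift, recurrence replaces positivity as the condition for the classical efficiency theory. When it fails, optimal inference is still possible, but it must be built from two one-sided procedures. Theorem 2 allows arbitrary scores, so it also covers scale effects and other smooth monotone transformations of the treated outcome.

Our optimality results are local and asymptotic, and we have not studied finite-sample performance or a data-driven choice of $k$. Conditions (i)–(iii) are not needed for the validity or the limiting power of our tests, and we do not know how far they can be weakened in the converse results. A shift in the whole population, where overlap may fail in both arms, is not covered here.

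## Appendix A Proofs

### A.1 Preliminaries

Let $\mu_1$ and $\mu_0$ be the sub-probability laws of $(X,Y)$ on $\{T=1\}$ and $\{T=0\}$. Let $\mu_*$ be that of $(X,Y_0)$ on $\{T=1\}$. Then $\mu_*=w\mu_0$ on $\{w<\infty\}$. The measures $\mu_1$ and $\mu_*$ have the same $x$-marginal, and both have $y$-marginal $\pi F$. We write $\mu(g;A)=\int_Ag\,d\mu$, and constants may change from line to line. For bounded $\psi$ these facts give
$$P|D_\psi|\le4\int|\psi|\,dF.\tag{3}$$

Suppose $Q_n$ has score $s$. Then the log likelihood ratio of the sample is $\sqrt n\,\mathbb P_ns-\|s\|^2/2+o_P(1)$, the product measures are mutually contiguous, and for $D\in L_2^0$,
$$\sqrt n\,\mathbb P_nD\rightsquigarrow N(\langle s,D\rangle,\|D\|^2)\quad\text{under }Q_n\tag{4}$$
(van der Vaart, 1998, Lemma 25.14 and Example 6.7).

Under (iv), shifting the treated outcomes of $Q_n$ by $\delta_n/\sqrt n$, with $\delta_n\to\delta$, gives a sequence with score $s+\delta\ell$. This holds because location families with finite information are differentiable in quadratic mean, and translation is an isometry of root densities that is continuous at $s\sqrt{dP}$.

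Given $Z$, draw $Y'\sim G_0(\cdot\mid X)$, and put $\Delta_\psi=W\{\psi(Y)-\psi(Y')\}$. Then $D_\psi=E(\Delta_\psi\mid Z)$. On $\{W\ne0\}$, the laws of $Y$ and $Y'$ are absolutely continuous with respect to $F$.

For $t\ge1$, let $\rho_t(z)=\min(z^2,t|z|)$. It satisfies $\rho_t(z+z')\le4\rho_t(z)+4\rho_t(z')$. Call a sequence $U_t$, indexed by $t\to\infty$, *tame* if $E\rho_t(U_t)\le C$. Splitting at $|U_t|=t$ writes $U_t$ as a term with $L_2$ norm at most $\sqrt C$ plus a term with $L_1$ norm at most $C/t$. Hence a tame sequence is uniformly integrable and has weakly convergent subsequences in $L_1$, whose limits have $L_2$ norm at most $\sqrt C$.

The cone $\mathcal K$ is closed and convex, and hence weakly closed. Thus an $L_2$-bounded sequence in $\mathcal K$ that converges weakly in $L_1$ has its limit in $\mathcal K$.

**Lemma 3.** *(a) Under (ii), for bounded $\psi\ge0$,*
$$E\rho_t(\Delta_\psi)\le C\{P\rho_t(D_\psi)+t\mu_*(\psi;w=\infty)\}.$$
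*In particular, $E\Delta_\psi^2\le C\|D_\psi\|^2$ for $\psi\in\mathcal C$.*

*(b) Under (i), let $\psi_k$ be bounded functions with $F$-medians $c_k$. If $P|D_{\psi_k}|$ is bounded, then $\psi_k-c_k$ is tight under $F$. If $P|D_{\psi_k}|\to0$, then $\psi_k-c_k\to0$ in $F$-probability.*

*Proof.* (a) Write $\Delta_\psi=D_\psi-W\{\psi(Y')-h_\psi\}$. On $\{T=0\}$ the two terms have the same law. On $\{T=1\}$ the second contributes $\mu_*\rho_t(\psi-h_\psi)$, which we bound on three regions:

- where $w<1/C$, use $\mu_*\le C\mu_1$;
- where $1/C\le w<\infty$, use $w\rho_t(z)\le C\rho_t(wz)$;
- where $w=\infty$, use $\rho_t(\psi-h_\psi)\le t(\psi+h_\psi)$.

For $\psi\in\mathcal C$ we have $\mu_*(\psi;w=\infty)=0$, and we let $t\to\infty$.

(b) Let $H$ be the law of $X$ among the treated, conditioned on the set in (i). Then $H\otimes F\ll\mu_1$. So $\psi_k(y)-h_{\psi_k}(x)$ is tight, or tends to zero in probability, under $H\otimes F$. The same then holds for $\psi_k(y)-\psi_k(\tilde y)$ under $F\otimes F$. Conclude with the symmetrization inequality
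$$F(|\psi_k-c_k|>u)\le2(F\otimes F)\{|\psi_k(y)-\psi_k(\tilde y)|>u\}.\qquad\blacksquare$$

### A.2 Theorem 1

*Proof of necessity.* Let $Q_n\in\mathcal M_0$ have score $s$ and conditional laws $G_{0n}$. Put $\bar s(X)=E(s\mid X,T=0)$. Then
$$\int\mu_0(dx)\int\Big\{\sqrt n\big(\sqrt{dG_{0n}}-\sqrt{dG_0}\big)-\tfrac12(s-\bar s)\sqrt{dG_0}\Big\}^2\to0.\tag{5}$$
To see this, view the joint root densities on $\{T=0\}$, at a fixed $x$, as Hilbert space vectors $u_n$ and $u$. Along subsequences, $\sqrt n(u_n-u)\to su/2$ for almost every $x$. Differentiate the map $u\mapsto u/|u|$, and integrate over $x$ using the domination $|u|\cdot\big|u_n/|u_n|-u/|u|\big|\le2|u_n-u|$.

Fix $\psi\in\mathcal C$. Write $h=h_\psi$ and $h_n=\int\psi\,dG_{0n}$. Since $h=0\le h_n$ on $\{w=\infty\}$,
$$0=Q_n\{T(h_n-\psi)\}\ge Q_n\{T(h-\psi)\}+Q_n\{T(h_n-h);w<\infty\}.$$
Multiply by $\sqrt n$, and note that $\sqrt n(Q_n-P)\to sP$ in total variation. The first term tends to $P(sTD_\psi)$. By (5), $h_n\to h$ in $\mu_0$-measure, so the second equals $\sqrt n\,\mu_0\{w(h_n-h)\}+o(1)$.

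Now $\psi\ge0$, $w\psi\in L_2(\mu_0)$, and $dG_{0n}-dG_0\ge2\sqrt{dG_0}(\sqrt{dG_{0n}}-\sqrt{dG_0})$. By (5), the limit inferior of the second term is at least $\mu_0\{w\psi(s-\bar s)\}=P\{s(1-T)D_\psi\}$. Hence $\langle s,D_\psi\rangle\le0$. This direction uses none of (i)–(iii).

*Proof of sufficiency.* Let $s\in\mathcal K^\circ$ and $\tilde s=s-(1-T)\bar s$. Both $\tilde s$ and $\mathcal K$ lie in
$$\mathcal H=\{v\in L_2(P):E(v\mid X,T=0)=0\},$$
and $\langle\tilde s,D\rangle=\langle s,D\rangle\le0$ for $D\in\mathcal K$.

Put $t=\sqrt n/4$, with $n\ge16$. Let $\mathcal B_t$ be the set of pairs $v=(v_1,v_0)\in L_2(\mu_1)\times L_2(\mu_0+\mu_*)$ such that $|v_1|\le t$, $|v_0|\le t$, and $\bar v_0:=\int v_0\,dG_0\le0$. Put $\bar v_1=\int v_1\,dG_1$, with $\bar v_1=0$ where $e=0$. We identify $v$ with $v_T(X,Y)$ when taking norms. Define
$$\Gamma_t(v)=\|v-\tilde s\|^2+t\mu_0(-v_0),\qquad \Lambda(v,\psi)=\mu_*\{(\bar v_1+v_0)\psi\}-\mu_1(v_1\psi).$$
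Both terms of $\Gamma_t$ are nonnegative. A bounded $v\in\mathcal H$, extended by $v_0=0$ on $\{w=\infty\}$, satisfies
$$\Gamma_t(v)=\|v-\tilde s\|^2,\qquad\Lambda(v,\psi)=P(vD_\psi).\tag{6}$$

Let $J_t$ be the minimum of $\Gamma_t(v)$ over those $v\in\mathcal B_t$ with $\Lambda(v,\psi)\le0$ for all bounded $\psi\ge0$. The minimum is attained by weak compactness, and $v=0$ is feasible. We first show that $J_t\to0$ suffices, and then prove it.

*Step 1: construction of $Q_n$.* Suppose $J_t\to0$, and let $v$ attain $J_t$. Define the positive measures
$$\mu_{1n}=(1+v_1/\sqrt n)\mu_1,\qquad \zeta_n=\{1+(\bar v_1+v_0)/\sqrt n\}\mu_* .$$
The constraints say that each marginal of $\zeta_n$ is dominated by the corresponding marginal of $\mu_{1n}$. The two deficits have equal mass. Let $H_n$ be the $y$-deficit normalized to a probability, with $H_n=F$ if the deficit vanishes. Adding the product of the $x$-deficit and $H_n$ to $\zeta_n$ gives a measure with both marginals equal to those of $\mu_{1n}$. Its conditional law given $x$ is
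$$G_{0n}=\Big(1+\frac{v_0}{\sqrt n+\bar v_1}\Big)G_0+\frac{-\bar v_0}{\sqrt n+\bar v_1}\,H_n .$$
This formula also defines a probability law where $e=0$.

Let $\bar s_n$ be $\bar s$ clipped to $[-t,t]$. Let $Q_n$ be proportional to $\mu_{1n}$ on $\{T=1\}$ and, with the same constant, to $(1+\bar s_n/\sqrt n)\,\mu_0(dx)\,G_{0n}(dy\mid x)$ on $\{T=0\}$. Drawing $Y_0$ from $G_{0n}$ in both arms shows that $Q_n\in\mathcal M_0$. Its odds are $w(\sqrt n+\bar v_1)/(\sqrt n+\bar s_n)$, which lie between $3w/5$ and $5w/3$.

Before normalization, $Q_n$ equals $(1+s_n/\sqrt n)P$ plus a positive measure of mass at most $C\mu_0(-v_0)/\sqrt n=o(1/n)$, where
$$s_n=Tv_1+(1-T)\Big(\bar s_n+v_0\,\frac{\sqrt n+\bar s_n}{\sqrt n+\bar v_1}\Big).$$
The fraction is bounded and tends to one in probability, and $\|v-\tilde s\|\to0$. Thus $\|s_n-s\|\to0$, and the total mass is $1+o(n^{-1/2})$. Expanding the square root, with the domination $\sqrt n\,|(1+s_n/\sqrt n)^{1/2}-1|\le|s_n|$, shows that $Q_n$ has score $s$.

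*Step 2: duality.* The set $\mathcal B_t$ is convex and weakly compact. The function $\Gamma_t+2\Lambda$ is convex and weakly lower semicontinuous in $v$, and affine and sup-norm continuous in $\psi$. By the minimax theorem (Sion, 1958), the minimum over $v$ and the supremum over $\psi$ can be exchanged. So there is a bounded $\psi_t\ge0$ with
$$\Gamma_t(v)+2\Lambda(v,\psi_t)\ge J_t-1/t\ge-1\quad\text{for all }v\in\mathcal B_t.\tag{7}$$

We make three choices of $v$. First, let $A=\{(x,y):w(x)\psi_t(y)>3t\}$ and $v=(0,-t1_A)$. Since $3t\mu_0(A)\le\mu_*(\psi_t;A)$,
$$\Gamma_t(v)\le2\|\tilde s\|^2+3t^2\mu_0(A)\le2\|\tilde s\|^2+t\mu_*(\psi_t;A).$$
Also $\Lambda(v,\psi_t)=-t\mu_*(\psi_t;A)$. Hence
$$t\mu_*(\psi_t;\,w\psi_t>3t)\le2\|\tilde s\|^2+1.\tag{8}$$

Second, let $d$ be $D_{\psi_t}$ clipped to $[-t/2,t/2]$, and let $-v$ be its projection on $\mathcal H$. Then $v\in\mathcal B_t$, and (6) gives $\Lambda(v,\psi_t)=-P(dD_{\psi_t})$. Moreover
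$$\Gamma_t(v)\le\tfrac32\|d\|^2+3\|\tilde s\|^2\le\tfrac32P(dD_{\psi_t})+3\|\tilde s\|^2 .$$
So $P(dD_{\psi_t})\le6\|\tilde s\|^2+2$. Since $\rho_t(D_{\psi_t})\le2dD_{\psi_t}$, the sequence $D_{\psi_t}$ is tame. By (8) and Lemma 3(a), so is $\Delta_{\psi_t}$.

Pass to a subsequence along which $J_t$ tends to its limit superior $J$, and $D_{\psi_t}$ converges weakly in $L_1$ to some $D_\infty\in L_2(P)$. For the third choice, take any fixed bounded $v\in\mathcal H$. Then (6) and (7) give $J\le\|v-\tilde s\|^2+2\langle v,D_\infty\rangle$. Such $v$ are dense in $\mathcal H$, so $J\le2\langle\tilde s,D_\infty\rangle$. It remains to prove that $D_\infty\in\mathcal K$.

*Step 3: reduction to uniformly bounded functions.* Let $c_t\ge0$ be an $F$-median of $\psi_t$. For an integer $L$, set
$$\phi_t=\min\big[\{\psi_t-(c_t-L)_+\}_+,\ 2L\big].$$
Then $0\le\phi_t\le\psi_t$ and $|\Delta_{\phi_t}|\le|\Delta_{\psi_t}|$. On $\{|\psi_t-c_t|\le L\}$, the functions $\phi_t$ and $\psi_t$ differ by a constant. By Lemma 3(b) and absolute continuity, $\sup_t\Pr(\Delta_{\phi_t}\ne\Delta_{\psi_t})\to0$ as $L\to\infty$. Uniform integrability then gives $\sup_tP|D_{\phi_t}-D_{\psi_t}|\to0$.

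Along a further subsequence, for every $L$, the tame sequence $\Delta_{\phi_t}$ converges weakly in $L_1$. Hence so does $D_{\phi_t}$, to a limit $D^L$ with $\sup_L\|D^L\|<\infty$. We also have $P|D^L-D_\infty|\to0$. It therefore suffices to show that $D^L\in\mathcal K$ for each fixed $L$.

*Step 4: removal of the outcomes with large odds.* The idea, related to the cutset argument of Nash-Williams (1959), is that (8) lets us cut $\phi_t$ off at bounded cost in variance.

Where $\phi_t(y)>0$, put $\lambda=3t/\phi_t(y)$. Let $\chi_t(y)=\phi_t(y)$ if $E_y(w-\lambda)_+\le E_y(w\wedge\lambda)$, and let $\chi_t(y)=0$ in all other cases. Put $\xi_t=\phi_t-\chi_t$. Where $\chi_t>0$ we have $m\le2\lambda$. Thus $\int\chi_tm\,dF\le6t$ and $\chi_t\in\mathcal C$.

Multiply the inequality in (iii) by $\phi_t^2$ and integrate against $\pi F$. Using $\phi_t\le\psi_t$ and (8), we obtain
$$\mu_*\{\xi_t\min(w\xi_t,3t)\}+\mu_*\{\chi_t(w\chi_t-3t)_+\}\le3Ct\,\mu_*(\phi_t;w\phi_t>3t)+4L^2\!\int r\,dF\le C_L.\tag{9}$$

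The first term bounds $\mu_0\rho_t(w\xi_t)$. Since $\xi_t\le2L$, it follows that $\Delta_{\xi_t}$ is tame. So $\Delta_{\chi_t}=\Delta_{\phi_t}-\Delta_{\xi_t}$ is tame, and $E(\Delta_{\chi_t}^2;|\Delta_{\chi_t}|\le6t)$ is bounded.

The second term gives $\mu_0\{(w\chi_t)^2;w\chi_t>6t\}\le2C_L$. On $\{T=0\}$ we have $|\Delta_{\chi_t}|\le\max\{w\chi_t(Y),w\chi_t(Y')\}$, and on $\{T=1\}$ we have $|\Delta_{\chi_t}|\le2L$. Hence $E(\Delta_{\chi_t}^2;|\Delta_{\chi_t}|>6t)$ is also bounded. Therefore $\sup_t\|D_{\chi_t}\|<\infty$.

Finally, $\xi_t\to0$ in $F$-probability. Where $m(y)<\infty$, we have $\xi_t(y)=0$ for large $t$, because $\lambda\ge3t/(2L)\to\infty$. Where $m(y)=\infty$, use the consequence of (9) that
$$\int\xi_t^2\,E_y\{w\wedge(3t/(2L))\}\,dF$$
is bounded, while the weight in this integral increases to infinity.

By (3), $D_{\xi_t}\to0$ in $L_1$. So $D_{\chi_t}$ is an $L_2$-bounded sequence in $\mathcal K$ that converges weakly in $L_1$ to $D^L$. Thus $D^L\in\mathcal K$, and $J=0$. ∎

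### A.3 Theorem 2

*Proof.* By the properties of projection on a closed convex cone, $s=\sigma-\Pi\sigma$ lies in $\mathcal K^\circ$ and is orthogonal to $\Pi\sigma$. Theorem 1 gives $Q_n\in\mathcal M_0$ with score $s$. Under $Q_n$, the log likelihood ratio of the alternative to $Q_n$ converges to $N(-\|\Pi\sigma\|^2/2,\|\Pi\sigma\|^2)$. The Neyman–Pearson lemma gives the bound.

By (4) and Theorem 1, the test that rejects when $\sqrt n\,\mathbb P_n\Pi\sigma>z_\alpha\|\Pi\sigma\|$ is locally valid and attains the bound. If $\Pi\sigma=0$, use the test that rejects with probability $\alpha$.

A shift by $\pm\delta/\sqrt n$ has score $\pm\delta\ell$. Since $E(\ell\mid X,T)=0$, we have $\langle D_\psi,\ell\rangle=\pi\int\psi f'\,dy$. Formula (1) follows from
$$\|\Pi\sigma\|^2=\sup_{D\in\mathcal K}\{2\langle D,\sigma\rangle-\|D\|^2\}.$$
It is positive exactly when $\pm\int\psi f'>0$ for some $\psi\in\mathcal C$. Members of $\mathcal C$ vanish $F$-almost everywhere on $\{m=\infty\}$, and $f'=0$ almost everywhere on $\{f=0\}$. This gives necessity of the stated condition. For sufficiency, take $\psi=1_{\{m\le u,\ \pm f'>0\}}$ with $u$ large. Finally, the derivative of an absolutely continuous density takes both signs on sets of positive measure. ∎

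### A.4 Theorem 3

*Proof.* We use the Dirichlet principle (Eaton, 1992, Appendix). For a chain reversible with respect to a $\sigma$-finite $\nu$, with Dirichlet form $\mathcal E$, and for $0<\nu(B)<\infty$, return to $B$ is certain from $\nu$-almost every point of $B$ if and only if
$$\inf\{\mathcal E(\chi):\chi\in L_2(\nu),\ \chi\ge1_B\}=0.$$
It implies that (a) is equivalent to:
$$\text{there are }\chi_k\in\mathcal C\text{ with }\chi_k\le1,\quad\chi_k\to1\text{ in }F\text{-probability},\quad\mathcal E(\chi_k)\to0.\tag{10}$$
Indeed, given (a), apply the principle to $B=\{m\le k\}$. Then replace $\chi$ by $\min\{(2\chi-1)_+,1\}$, which is in $\mathcal C$ and has at most four times the energy.

Conversely, (10) forces $m<\infty$ almost everywhere. Pass to a subsequence that converges almost everywhere. The sets $B_j=B\cap\{\chi_k\ge1/2\text{ for all }k\ge j\}$ increase to $B$ up to a null set, and $2\chi_k\ge1_{B_j}$ for $k\ge j$. So the chain returns to $B$ from almost every point of each $B_j$.

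We now show that each of (a)–(d) is equivalent to
$$\mathcal K\cap(-\mathcal K)\ne\{0\}.\tag{11}$$

*(a) implies $\mathcal K=\mathcal L$ and (b).* Let $\psi$ be bounded with $\mathcal E(\psi)<\infty$. After adding a constant and rescaling, $0\le\psi\le1$. Then $\psi\wedge\chi_k\in\mathcal C$ and $\mathcal E(\psi\wedge\chi_k)\le2\mathcal E(\psi)+2\mathcal E(\chi_k)$. So $D_{\psi\wedge\chi_k}$ is bounded in $L_2$, and by (3) it converges in $L_1$ to $D_\psi$. Thus $\mathcal K=\mathcal L$. Theorem 2 gives $I>0$.

*(b) implies (11).* Under (b), each of $\pm\ell$ is as close to $\mathcal K$ as to $\mathcal L$. The projection of $\ell$ on $\mathcal L$ is therefore a nonzero element of $\mathcal K\cap(-\mathcal K)$.

*(11) implies (a).* Take $D\ne0$ and $\psi_k,\phi_k\in\mathcal C$ with $D_{\psi_k}\to D$ and $D_{\phi_k}\to-D$. Put $\eta_k=\psi_k+\phi_k$, so that $\|D_{\eta_k}\|\to0$. By Lemma 3(b), $\eta_k-c_k\to0$ in $F$-probability for some constants $c_k\ge0$.

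Suppose $c_k\to0$ along a subsequence. Then $\psi_k\to0$ in $F$-probability, so $\Delta_{\psi_k}\to0$ in probability. By Lemma 3(a) this sequence is bounded in $L_2$, so it tends to zero in $L_1$. This gives $D=0$, a contradiction. Hence $\liminf c_k>0$, and $\chi_k=\min(\eta_k/c_k,1)$ satisfies (10).

*(c) is equivalent to (11).* By (4) and Theorem 1, a Wald test is locally valid exactly when its $D$ is orthogonal to $\mathcal K^\circ$. By the bipolar theorem, this means $D\in\mathcal K\cap(-\mathcal K)$. Otherwise, some $s\in\mathcal K^\circ$ has $\langle s,D\rangle\ne0$. Along null sequences with scores $js$, the limiting rejection probability tends to one as $j\to\infty$. Letting $j$ grow slowly with $n$ gives the sequence claimed in the theorem.

*(a) implies (d).* Under (a), $\mathcal K^\circ$ is the orthogonal complement of $\mathcal L$ in $L_2^0$. By Theorem 1 and the shift property in Section A.1, the local sequences with $b_n=\delta/\sqrt n$ have exactly the scores $\delta\ell+s$ with $s\in\mathcal K^\circ$. By (4), any estimator equal to $\mathbb P_nD_+/I+o_P(n^{-1/2})$ is regular, with limit $N(0,1/I)$. These scores include $\delta D_+$, a one-parameter family with information $I$. By the convolution theorem, no regular estimator has a smaller limiting variance.

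*If (11) fails, so does (d).* In this case the linear space $\mathcal K^\circ-\mathcal K^\circ$ is dense in $L_2^0$. Choose $s_1,s_2\in\mathcal K^\circ$ with $\|s_1-s_2-3u\ell\|<\epsilon$. There is a sequence in $\mathcal M_0$ with score $s_1$, and a sequence in $\mathcal M_{3u/\sqrt n}$ with score $s_2+3u\ell$. The limiting total variation distance between their $n$-fold products is less than $\epsilon$.

The events $\{|\sqrt n\hat\beta|\le u\}$ and $\{|\sqrt n\hat\beta-3u|\le u\}$ are disjoint. So the two error probabilities eventually sum to at least $1-\epsilon$. This proves the last claim of the theorem. Since $u$ is arbitrary, it also rules out a common limit law. ∎

### A.5 Lemma 1

*Proof.* Under $Q\in\mathcal M_0$ we have $Q\{T\psi_j(Y)\}=Q(eh_j)$. Conditioning on $X$ gives
$$Q\hat D_j=Q\big[1_{\hat A}\{(1-e)\hat w-e\}(h_j-\hat h_j)\big]-Q\{e(1-1_{\hat A})h_j\}.$$
Finally, $(1-e)\hat w-e=(\hat e-e)/(1-\hat e)$ and $h_j\ge0$. ∎

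### A.6 Theorem 4

*Proof.* (1) Let $Q$ be the $n$-th distribution of the sequence, and condition on both pilot samples. By construction, $|\hat D|\le\sqrt N/k$. Put $\omega^2=\max(1,Q\hat D^2)$. The variance of $\mathbb P_N\hat D^2$ is at most $\omega^2/k^2$. So the denominator of $S_\pm$, divided by $\omega$, tends to one in probability.

The variable $\sqrt N(\mathbb P_N-Q)\hat D/\omega$ is a sum of independent centered terms, each bounded by $2/k$, with total variance at most one. By the Lindeberg theorem, its subsequential limits are centered normal laws, possibly degenerate, with variance at most one. These statements hold for every sequence of pilot samples. By Lemma 1, $\sqrt N\,Q\hat D/\omega\le\sqrt n\max(R,0)$. The claim follows because $z_\alpha>0$.

(2) First fix $k$, and put $\lambda=\sqrt N/k^4$. Then
$$\lambda P(Th_j;\hat w>\lambda)\le2\mu_*(w\psi_j;w>\lambda/2)+2P\{T(\hat w-w)_+h_j\}=o_P(1).$$
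With Lemma 1 and (2), this gives $P\hat D_j=o_P(n^{-1/2})$. By sample splitting and Chebyshev's inequality,
$$\sqrt N\,\mathbb P_N\hat D_j=\sqrt N\,\mathbb P_ND_{\psi_j}+o_P(1).\tag{12}$$
Likewise, $\hat V_{jl}$ and $\mathbb P_N(\hat D_j\hat D_l)$ converge in probability to $\langle D_{\psi_j},D_{\psi_l}\rangle$. The variance of $\hat\gamma_j$ is at most $n_0^{-1/2}$. Since $f'$ is integrable, its mean satisfies
$$\pi\int\psi_j(y)\,\frac{f(y)-f(y-\tau)}{\tau}\,dy\to\langle D_{\psi_j},\ell\rangle .$$

The objective in step 3 therefore converges in probability, uniformly on $[0,k]^k$, to $\|\ell\|^2-\|\sum_jc_jD_{\psi_j}\mp\ell\|^2$. Let $D^{(k)}$ be the projection of $\pm\ell$ on the compact convex set $\{\sum_jc_jD_{\psi_j}:c\in[0,k]^k\}$. By strong convexity of the squared norm, $\|\sum_j\hat c_jD_{\psi_j}-D^{(k)}\|=o_P(1)$.

These sets increase and their union is dense in $\mathcal K$, so $D^{(k)}\to D_\pm\ne0$. For each large fixed $k$ we obtain
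$$\hat I_\pm=\|D^{(k)}\|^2+o_P(1),\qquad S_\pm=\sqrt N\,\mathbb P_ND^{(k)}/\|D^{(k)}\|+o_P(1).$$
By a diagonal argument, there is $\bar k_n\to\infty$ such that these expansions, and (12) for $j=1$, hold along every $k_n\to\infty$ with $k_n\le\bar k_n$. The stated expansions follow because $N/n\to1$. Local validity and the limiting power follow from (4) and the necessity part of Theorem 1.

(3) Here $I_+>0$, because $\langle D_{\psi_1},\ell\rangle=\pi f(y_0)>0$. By (12) and the Dvoretzky–Kiefer–Wolfowitz inequality, uniformly in $b$,
$$\mathbb P_N\hat D_1(X,T,Y-bT)=-\pi\{F(y_0+b)-F(y_0)\}+O_P(n^{-1/2}).$$
Hence $\tilde\beta=O_P(n^{-1/2})$.

Let $b_n=\delta_n/\sqrt n$ be deterministic, with $\delta_n\to\delta$. For every $D\in L_2^0$,
$$\sqrt n\,\mathbb P_n\{D(X,T,Y-b_nT)-D(Z)\}=-\delta\langle D,\ell\rangle+o_P(1).\tag{13}$$
If $D$ is bounded with a bounded continuous $y$-derivative, this follows from Chebyshev's inequality and integration by parts. Such functions are dense in $L_2^0$. By (4), the approximation error contributes arbitrarily little in both the shifted and the unshifted sample, which proves (13).

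By contiguity, part (2) applies to the shifted data. With (13), it gives
$$b_n+S_+(b_n)\big/\{n\hat I_+(b_n)\}^{1/2}=\mathbb P_nD_+/I_++o_P(n^{-1/2}).$$
With probability arbitrarily close to one, $\tilde\beta$ takes one of a bounded number of grid values. We may therefore substitute it for $b_n$; this is Le Cam's discretization argument. Regularity and efficiency under recurrence were shown in Section A.4. ∎

### A.7 Lemma 2

*Proof.* Conditions (i), (ii) and (iv) hold because $G_0=G_1=N(x,1)$ when $\beta=0$. Let $\varphi$ be the standard normal density. The measure $\nu$ has density $\pi a\int_1^\infty x^{\kappa-a-1}\varphi(y-x)\,dx$. This is integrable on left half-lines, and at most $Cy^{\kappa-a-1}$ for $y\ge1$. Similarly, $f(y)\le Cy^{-a-1}$ for $y\ge1$.

To check (iii), note that given $Y_0=y$ and $T=1$, the density of $X$ is $p_y(x)\propto x^{-a-1}\varphi(y-x)$ on $[1,\infty)$. Write $\lambda=x_0^\kappa$.

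If $x_0<\max(y,1)$, then $\Pr_y(w>\lambda)\ge\Pr_y\{X>\max(y,1)\}$. This is bounded away from zero uniformly in $y$, as integration over $[y,y+1]$ shows when $y>1$. Hence $E_y(w\wedge\lambda)\le C\lambda\Pr_y(w>\lambda)$.

If $x_0\ge\max(y,1)$, then $p_y(x+u)\le\exp(-u^2/2)\,p_y(x)$ for $x\ge x_0$ and $u\ge0$. Also $w'(x_0+u)\le\kappa\lambda\exp(\kappa u)$. Hence
$$E_y(w-\lambda)_+=\int_0^\infty w'(x_0+u)\Pr\nolimits_y(X>x_0+u)\,du\le C\lambda\Pr\nolimits_y(w>\lambda).$$

Now suppose $\kappa\le a+2$. Let $\chi_k$ equal $1$ below $k$, equal $2-\log y/\log k$ on $[k,k^2]$, and vanish above $k^2$. The Gaussian Poincaré inequality gives $\mathcal E(\chi_k)\le\int(\chi_k')^2d\nu\le C/\log k$. So (10) holds.

Suppose instead that $\kappa>a+2$. Let $\chi\in\mathcal C$ and $h=h_\chi$. Since $h'(x)=E\{\varepsilon\chi(x+\varepsilon)\}$, we have $h'(x)^2\le\operatorname{Var}\chi(x+\varepsilon)$. Since $\int_1^\infty h(x)x^{\kappa-a-1}dx<\infty$, we have $\liminf_{x\to\infty}h(x)=0$. By the Cauchy–Schwarz inequality,
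$$h(1)^2\le\int_1^\infty h'(x)^2x^{\kappa-a-1}dx\int_1^\infty x^{a+1-\kappa}dx\le C\,\mathcal E(\chi).$$
A sequence satisfying (10) would have $h_{\chi_k}(1)\to1$ and $\mathcal E(\chi_k)\to0$, which is impossible. ∎
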